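# The Price of Beating the Sample Mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust aggregation rules such as the Bayesian median of means accept some bias in order to beat the sample mean on heavy-tailed data. This paper determines, up to universal constants, how favorable that exchange can be. Suppose an estimator based on $n\ge2$ iid observations has mean squared error at most $(1+\varepsilon)\sigma^2/n$ for every distribution with finite variance $\sigma^2$, where $0<\varepsilon\le1$. The largest fraction of $\sigma^2/n$ it can save at any distribution is of order $a\min\{n,\log(4/a)\}$, where $a=\min\{n\varepsilon,1/\log(4/\varepsilon)\}$. The bound holds for all estimators, and an explicit weighted mean of order statistics attains it. For small $\varepsilon$ and $n\ge1/\varepsilon$, the order is $\log\log(1/\varepsilon)/\log(1/\varepsilon)$. Thus, in large samples, a small saving $\gamma$ has worst-case price $\gamma^{\Theta(1/\gamma)}$. The Bayesian median of means, with infinitely many draws and a large concentration parameter, pays at least a constant times $\gamma^2/\log(1/\gamma)$. The trade-off between bias and variance is also determined. Among estimators whose mean squared error never exceeds $2\sigma^2/n$, a bias uniformly below $\beta\sigma/\sqrt n$, with $0<\beta\le1$, allows a relative variance reduction of order $\beta\sqrt{\min\{n,\log(4/\beta)\}}$ and no more.

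## 1 Introduction

Let $X_1,\dots,X_n$ be iid unbiased estimates of a parameter $\theta\in\mathbb R$, with unknown finite variance $\sigma^2$. Their average $\bar X$ has mean squared error $\sigma^2/n$ whatever their distribution. In applications such as importance sampling, much of this error comes from a few rare and very large values, and it is tempting to discount them.

Orenstein (2019) proposed doing so with the *Bayesian median of means*, the median of many averages $\sum_ip_iX_i$ with weights $\mathbf p\sim\mathrm{Dir}_n(\alpha,\dots,\alpha)$. In that paper's experiments, this estimator and a deterministic approximation to it stay close to $\bar X$ on easy distributions and do much better on hard ones. The paper also argues that their bias is asymptotically negligible for a fixed distribution with three moments. It leaves open questions of minimaxity and admissibility, and asks by how much the sample mean can be overcome.

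This paper answers the last question, up to constants, for all estimators at once. Define the *loss* and the *gain* of an estimator $T$ by
$$
\varepsilon(T)=\sup_F\frac{\mathrm{MSE}_F(T)}{\sigma^2/n}-1,\qquad \gamma(T)=1-\inf_F\frac{\mathrm{MSE}_F(T)}{\sigma^2/n},
$$
where $F$ ranges over all distributions with $0<\sigma^2<\infty$. Call $T$ *$\varepsilon$-safe* if $\mathrm{MSE}_F(T)\le(1+\varepsilon)\sigma^2/n$ for every $F$ with finite variance. Let $\Gamma_n(\varepsilon)$ be the supremum of the gains of $\varepsilon$-safe estimators. The admissibility of the sample mean says that $\Gamma_n(0)=0$. It does not say whether a vanishing loss can buy a substantial gain as $n$ grows.

Throughout, $n\ge2$, $0<\varepsilon\le1$, and
$$
L=\log\frac4\varepsilon,\qquad a=\min\Big\{n\varepsilon,\frac1L\Big\},\qquad K(x)=\min\Big\{n,\log\frac4x\Big\}.\tag{1}
$$
Theorem 10 shows that
$$
\Gamma_n(\varepsilon)\asymp aK(a),
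$$
where $\asymp$ denotes equality up to universal constant factors. So a vanishing loss forces a vanishing gain, uniformly over sample sizes and distributions. The decay is very slow, however. For $n\ge1/\varepsilon$ the best gain is of order $\log(4L)/L$.

The optimal order is attained by the following procedure:

1. sort the data as $X_{(1)}\le\dots\le X_{(n)}$;
2. compute the coefficients $d_0,\dots,d_{n-1}$ in (7) below, which depend only on $n$ and $\varepsilon$;
3. estimate $T_d=\bar X-\frac1n\sum_{j=0}^{n-1}d_j\,(X_{(n-j)}-\bar X)$.

Theorem 11 is the corresponding result for bias. If a $1$-safe estimator has absolute bias at most $\beta\sigma/\sqrt n$ at every distribution, with $0<\beta\le1$, then its variance is at least
$$
\big(1-126\,\beta\sqrt{K(\beta)}\big)\,\sigma^2/n
$$
at every distribution. The order $\beta\sqrt{K(\beta)}$ is best possible. In particular, such an estimator cannot combine a uniformly negligible bias with a constant-factor variance reduction, even at a single distribution.

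The constants obtained below are explicit but far apart. The results identify orders of magnitude and are not meant as numerical guidance.

**Example 1 (Importance sampling).** Take $Z_i\sim\mathrm{Expo}(1)$ and $X_i=\lambda Z_ie^{-(\lambda-1)Z_i}$, as in the first example of Orenstein (2019). Then $\theta=1/\lambda$ and $\mathbb E[X_i^2]=2\lambda^2/(2\lambda-1)^3$, which diverges as $1/\lambda\uparrow2$. In this limit, for large $n$, the Bayesian median of means with $\alpha=1$ and infinitely many draws has about $(\log2)^2\approx0.48$ times the mean squared error of $\bar X$ (Example 13).

By Theorem 10, every estimator that does this well must lose a constant fraction at some other distribution, however large $n$ is. The same limit is also where $T_d$ realizes its gain. Up to constants, no problem is more favorable to safe estimators than this one.

**Paper structure.** Section 2 discusses earlier work. Section 3 gives a safety criterion for weighted means of order statistics. Section 4 constructs the optimal weights and proves the matching bounds for arbitrary estimators. Section 5 compares the optimal trade-off with that of the Bayesian median of means, and Section 6 lists some open questions.

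## 2 Related Work

Hodges and Lehmann (1951) proved admissibility of sample means in standard parametric models by turning the Cramér–Rao bound into a differential inequality for the bias. Karlin (1958) treated general exponential families. For nonparametric admissibility, see Cohen and Kuo (1985) and Meeden, Ghosh and Vardeman (1985). These results correspond to $\varepsilon=0$. Lemma 8 below is a quantitative form of the Hodges–Lehmann argument.

The idea of allowing a small increase in maximum risk in return for a gain elsewhere goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). The closest precedent is Bickel (1983), who studied minimax estimation of a normal mean subject to doing well at a point. Brown and Low (1996) gave a general two-point constrained risk inequality, and Low (1995) and Derumigny and Schmidt-Hieber (2023) gave lower bounds on the variance under bias constraints.

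The present problem differs in two ways. The estimator must be safe at every distribution with finite variance, so a construction for a parametric submodel is not enough. Also, the lower bound must give the factor $1-o(1)$ at every distribution, including those whose variance comes from events that are almost never observed. No previous bounds of matching order on $\Gamma_n(\varepsilon)$ appear to be available.

Searls (1966), Fuller (1991) and Rivest (1994) showed that truncating or winsorizing the largest observations can reduce mean squared error for skewed populations. The estimator $T_d$ is of this general kind, with weights designed to control the loss at all other distributions. A separate literature measures performance by high-probability deviations: see Catoni (2012), Devroye et al. (2016), Lee and Valiant (2022), Dang et al. (2023) and van Parys and Zwart (2026). Those results do not bound the relative mean squared error considered here.

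Two classical tools are used. The polynomial in Lemma 4 is a Jacobi polynomial, familiar from the extremal problem for Christoffel functions (Szegő, 1975). Lemma 6 is a Bernstein-type inequality derived from Hadamard's three-lines theorem. That theorem has been used in other estimation problems, for instance by Polyanskiy, Suresh and Wu (2017).

## 3 Weighted Means of Order Statistics

Given real numbers $d_0,\dots,d_{n-1}$ with average $\bar d$, consider
$$
T_d=\bar X-\frac1n\sum_{j=0}^{n-1}d_j(X_{(n-j)}-\bar X)=\frac1n\sum_{j=0}^{n-1}(1-d_j+\bar d)\,X_{(n-j)}.
$$
This estimator is location and scale equivariant. Put
$$
A(j)=\sum_{i<j}d_i,\qquad G(j)=A(j)-\frac jnA(n),\qquad \Delta(p)=\mathbb E\big[d_{\mathrm{Bin}(n-1,p)}\big].
$$
Then $G(0)=G(n)=0$ and $G(j+1)-G(j)=d_j-\bar d$. The next lemma reduces safety over all distributions to an inequality in two real variables.

**Lemma 2.** *Let $V_1,\dots,V_n$ be iid uniform on $[0,1]$, and let $N_p=\#\{i:V_i\le p\}$. Suppose that, for all $0\le p\le q\le1$,*
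$$
\mathbb E[G(N_p)G(N_q)]\le np(1-q)\big(\Delta(p)+\Delta(q)-2\bar d+\varepsilon\big).\tag{2}
$$
*Then $T_d$ is $\varepsilon$-safe.*

*Proof.* Let $M_x=\#\{i:X_i>x\}$ and $p_x=P(X_1>x)$. Summation by parts gives
$$
\int G(M_x)\,dx=\sum_{j=1}^{n-1}G(j)(X_{(n-j+1)}-X_{(n-j)})=\sum_{j=0}^{n-1}(d_j-\bar d)X_{(n-j)}.
$$
Therefore
$$
n(T_d-\theta)=\int\big(M_x-np_x-G(M_x)\big)\,dx.
$$
The integral of the absolute value of the integrand is square integrable, so Fubini's theorem applies to the square of this expression.

Write $c(x,y)=\min(p_x,p_y)-p_xp_y$, so that $\iint c=\sigma^2$ and $\mathrm{Cov}(M_x,M_y)=nc(x,y)$. The conditional expectation $\mathbb E[G(M_x)\mid X_1]$ is a constant plus $(\Delta(p_x)-\bar d)\mathbb I_{[X_1>x]}$. Hence $\mathrm{Cov}(G(M_x),M_y)=n(\Delta(p_x)-\bar d)\,c(x,y)$, and
$$
n^2\mathrm{MSE}(T_d)=n\sigma^2+\iint\Big\{\mathbb E[G(M_x)G(M_y)]-nc(x,y)\big(\Delta(p_x)+\Delta(p_y)-2\bar d\big)\Big\}\,dx\,dy.
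$$
The pair $(M_x,M_y)$ has the law of $(N_{p_x},N_{p_y})$. By (2), the last integrand is at most $n\varepsilon\,c(x,y)$. ∎

Gains will be computed in the limit where rare large values account for the variance. In that limit, only the response to a single outlier matters.

**Lemma 3.** *Fix $n$. Let $T$ be symmetric, positively homogeneous and Lipschitz on $[0,\infty)^n$, and put $\rho=nT(1,0,\dots,0)$. Along any sequence of distributions on $[0,\infty)$ with $\theta/\sigma\to0$,*
$$
\frac{\mathrm{MSE}(T)}{\sigma^2/n}\longrightarrow\rho^2.
$$

*Proof.* Let $S=\sum_iX_i$. Replacing all observations except the largest by zero shows that $|nT-\rho S|\le C(S-X_{(n)})$, with $C$ depending only on $T$ and $n$. Moreover,
$$
(S-X_{(n)})^2\le S(S-X_{(n)})\le S^2-\sum_iX_i^2=\sum_{i\ne j}X_iX_j,
$$
whose expectation is at most $n^2\theta^2$. Thus $n(T-\theta)-\rho(S-n\theta)$ has $L_2$ norm $O(\theta)$. Dividing by $\sqrt n\,\sigma$ gives the result. ∎

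The lemma covers Example 1, Bernoulli distributions with vanishing success probability, and Pareto distributions with index decreasing to $2$. For $T_d$ it applies with $\rho=1-G(1)$.

## 4 The Optimal Trade-off

### 4.1 Choosing the weights

The goal is to make $G(1)$ large subject to (2). A correction of size $t$ contributes about $t^2$ to the left side of (2). It can be paid for by coefficients $d_j$ of order $t^2/j$, for $j\le1/\varepsilon$. These add up to about $t^2L$, which suggests taking $t$ of order $1/L$.

The further factor $K(a)$ comes from a short block of coefficients with alternating signs. The block starts at $1$, has a small sum, and has nonnegative binomial averages.

**Lemma 4.** *Let $k$ be an integer with $1\le k\le1+n/4$, and let $r=2k-2$. Define*
$$
c_i=\frac1{i+1}\binom{k-1}i\binom{n-k}i,\qquad e_j=(-1)^j\binom{n-1}j^{-1}\sum_{i=0}^jc_ic_{j-i}\quad(0\le j\le n-1).
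$$
*Then $e_0=1$, $e_j=0$ for $j>r$, and*
$$
\mathbb E\big[e_{\mathrm{Bin}(n-1,p)}\big]\ge0\ \text{ for all }p,\qquad \sum_je_j=\frac n{k(n+1-k)},\qquad \sum_j|e_j|\le5^r.\tag{3}
$$

*Proof.* Note that $r\le n/2\le n-1$, and that $c_i=0$ for $i\ge k$. Let
$$
Q(p)=\sum_{i=0}^{k-1}(-1)^ic_i\,p^i(1-p)^{k-1-i}.
$$
Expanding the square gives
$$
\Psi(p):=\mathbb E\big[e_{\mathrm{Bin}(n-1,p)}\big]=(1-p)^{n-1-r}Q(p)^2\ge0.
$$

For $h(p)=p^k(1-p)^{n-k}$, Leibniz's rule gives $h^{(k-1)}(p)=k!\,p(1-p)^{n-1-r}Q(p)$. Also, $Q(p)/p$ equals $1/p$ plus a polynomial of degree at most $k-2$. Integrate by parts $k-1$ times. The boundary terms vanish, because $h$ has a zero of order $k$ at $0$ and of order $n-k\ge k-1$ at $1$. This yields
$$
\int_0^1\Psi=\frac1{k!}\int_0^1\frac{Q(p)}p\,h^{(k-1)}(p)\,dp=\frac1k\int_0^1p^{-k}h(p)\,dp=\frac1{k(n+1-k)}.
$$
Each binomial probability integrates to $1/n$, so the formula for $\sum_je_j$ follows.

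Finally, $c_i\le\binom{k-1}in^i/i!$, and $\binom{n-1}j\ge(n/2)^j/j!$ for $j\le r$. Since $\binom ji\le2^j$,
$$
|e_j|\le4^j\sum_i\binom{k-1}i\binom{k-1}{j-i}=4^j\binom rj.
$$
Summing over $j$ gives the last claim. ∎

With $a$ as in (1), set
$$
t=\frac a{27},\qquad k=1+\Big\lfloor\min\Big\{\frac n4,\frac{\log(1/a)}{10}\Big\}\Big\rfloor,\qquad r=2k-2,\qquad W=3k\,5^r.\tag{4}
$$
Since $k^2(2k-1)\le16^{k-1}$ and $10^{4(k-1)}\le1/a$, these choices satisfy
$$
t^2W^2(r+1)\le\frac t3,\qquad 4t^2L\le\frac t3,\qquad t\le\frac{n\varepsilon}{27}.\tag{5}
$$
They also satisfy
$$
K(a)\le\min\{n,\log(1/a)\}+\log4\le12k.\tag{6}
$$
The coefficients of the estimator are
$$
d_j=tk\,e_j+t^2W^2\,\mathbb I_{[j\le r]}+4t^2\Big(\frac1{j+1}-\varepsilon\Big)_+.\tag{7}
$$

**Proposition 5.** *With the coefficients (7), $T_d$ is a convex combination of the order statistics and is $\varepsilon$-safe. Along every sequence of distributions as in Lemma 3, the ratio $n\,\mathrm{MSE}(T_d)/\sigma^2$ has a limit that is at most $1-aK(a)/648$.*

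*Proof.* Sum the three terms of (7) over $j$. By (3), the first sum is positive and at most $4t/3$. By (5) and $\sum_{i\le1/\varepsilon}1/i\le L$, each of the other two is at most $t/3$. Hence
$$
0\le A(n)\le2t.
$$
Also $tk5^r=tW/3\le1/(9W)\le1/27$, so $|d_j|\le1/27+2t/3<1$. The weights $1-d_j+\bar d$ are therefore positive.

Next, bound $G$. For $j>r$, all terms $d_i$ with $i\ge j$ lie in $[0,4t^2/(j+1)]$, and $0\le A(j)\le2t$. The identity
$$
G(j)=\Big(1-\frac jn\Big)A(j)-\frac jn\big(A(n)-A(j)\big)
$$
then writes $G(j)$ as a difference of two numbers in $[0,2t(1-j/n)]$. For $1\le j\le r$, one has $k\ge2$ and $j\le n/2$, so $|G(j)|\le tk5^r+2t/3+t\le tW/2$. Altogether,
$$
|G(j)|\le2t(1-j/n)\quad\text{for }j>r,\qquad |G(j)|\le tW(1-j/n)\quad\text{for all }j.
$$

Let $p\le q$. Since $N_p\le N_q$ and $G(0)=0$,
$$
|G(N_p)G(N_q)|\le\Big(1-\frac{N_q}n\Big)\Big(4t^2\,\mathbb I_{[N_p\ge1]}+t^2W^2\,\mathbb I_{[1\le N_p\le r]}\Big).
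$$
Let $N'\sim\mathrm{Bin}(n-1,p)$. By exchangeability, for any function $\phi$,
$$
\mathbb E[(1-N_q/n)\phi(N_p)]=\mathbb E[\mathbb I_{[V_1>q]}\phi(N_p)]=(1-q)\,\mathbb E[\phi(N')].
$$
Furthermore,
$$
P(N'\ge1)\le1-(1-p)^n=np\,\mathbb E\Big[\frac1{N'+1}\Big],
$$
$$
P(1\le N'\le r)\le P(N'\ge1)P(N'\le r)\le np\,P(N'\le r).
$$
Combining these with $\mathbb E[e_{N'}]\ge0$ gives
$$
\mathbb E[G(N_p)G(N_q)]\le np(1-q)\,\mathbb E\Big[\frac{4t^2}{N'+1}+t^2W^2\,\mathbb I_{[N'\le r]}\Big]\le np(1-q)\big(\Delta(p)+4t^2\varepsilon\big).
$$
Now $\Delta(q)\ge0$ by (3), and $4t^2\varepsilon+2\bar d\le4t^2\varepsilon+4t/n\le\varepsilon$ by (5). So (2) holds, and $T_d$ is $\varepsilon$-safe.

For the gain, note that the last two terms of (7) are nonincreasing in $j$, so their values at $j=0$ are at least their averages. Using $k(n+1-k)\ge2$,
$$
1>G(1)=d_0-\bar d\ge tk\Big(1-\frac1{k(n+1-k)}\Big)\ge\frac{tk}2.
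$$
By Lemma 3, the limiting ratio is $(1-G(1))^2\le1-tk/2$. By (6), $tk/2\ge aK(a)/648$. ∎

### 4.2 Limits for arbitrary estimators

Now let $T$ be any $1$-safe estimator. If $T$ is randomized, replace it by its conditional expectation given the data. This preserves the bias and does not increase the variance, so $T$ may be assumed to be a Borel function on $\mathbb R^n$. Write
$$
U=T-\bar X,\qquad b(F)=\mathbb E_F[U],
$$
so that $b(F)$ is the bias of $T$. Safety gives
$$
|b(F)|\le\frac{\sqrt2\,\sigma(F)}{\sqrt n},\qquad \mathbb E_F|U|\le\frac{4\sigma(F)}{\sqrt n}.\tag{8}
$$

The influence function of the bias is
$$
I_F(x)=\sum_{i=1}^n\Big(\mathbb E_F\big[U(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_n)\big]-b(F)\Big).
$$
It is defined for every $x$, because $U$ is integrable under iid sampling from $(F+\delta_x)/2$. It satisfies
$$
\int I_F\,dF=0,\qquad n\,\mathrm{Cov}_F(U,\bar X)=\int(x-\theta)I_F(x)\,dF(x).\tag{9}
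$$
Along a segment $F_s=(1-s)F_0+sF_1$ of distributions with finite variance, $b(F_s)$ is a polynomial in $s$, and
$$
\frac d{ds}b(F_s)=\int I_{F_s}\,d(F_1-F_0).\tag{10}
$$

#### 4.2.1 Bounding the variance reduction by the bias

The first step shows that a uniformly small bias has a small influence function.

**Lemma 6.** *Let $T$ be $1$-safe. Suppose $|b(F)|\le\beta\sigma(F)/\sqrt n$ for all $F$ with finite variance, where $0<\beta\le\sqrt2$. Put $\omega=3\sqrt{nK(\beta)}$. Then, for every such $F$, every $x\in\mathbb R$ and every bounded measurable $h$,*
$$
\sqrt n\,|I_F(x)|\le6\beta\omega\,\big(\omega\sigma+|x-\theta|\big),\tag{11}
$$
$$
\sqrt n\,\Big|\int hI_F\,dF\Big|\le3\beta\sigma\,\Big(\omega\sqrt{\mathbb V_F[h]}+\sup|h-\mathbb E_Fh|\Big).\tag{12}
$$

*Proof.* Both bounds come from one construction. Let $(\Omega,\mu)$ be a finite measure space, let $\xi:\Omega\to\mathbb R$ be measurable, and let $u,w$ be real orthonormal functions in $L_2(\mu)$. Suppose that $\xi$ has law $F$ under $u^2\,d\mu$, and that $\tau^2=\int(\xi-\theta)^2w^2\,d\mu$ is finite. For $z\in\mathbb C$, define
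$$
f(z)=\sqrt n\int U(\xi(o_1),\dots,\xi(o_n))\prod_{i=1}^n\big(u(o_i)\cos z+w(o_i)\sin z\big)^2\,d\mu^{\otimes n}(o).
$$
By (8), applied to the law of $\xi$ under $\frac12(u^2+w^2)\,d\mu$, this is a trigonometric polynomial with finite real coefficients.

Let $y=\operatorname{Im}z$. The measure $|u\cos z+w\sin z|^2\,d\mu$ has total mass $|\cos z|^2+|\sin z|^2=\cosh2y$. Let $H_z$ be the law of $\xi$ under its normalization. Since $|\sin z|\le|z|\cosh y\le|z|\sqrt{\cosh2y}$, Minkowski's inequality gives
$$
\sigma(H_z)\le\frac{|\cos z|\,\sigma+|\sin z|\,\tau}{\sqrt{\cosh2y}}\le\sigma+\tau|z|.
$$
For real $z$, $f(z)=\sqrt n\,b(H_z)$. For general $z$, $|f(z)|\le\sqrt n(\cosh2y)^n\,\mathbb E_{H_z}|U|$. Therefore
$$
|f(z)|\le\beta(\sigma+\tau|z|)\quad(z\in\mathbb R),\qquad |f(z)|\le4(\cosh2y)^n(\sigma+\tau|z|)\quad(z\in\mathbb C).
$$

Put $\ell=\log(4/\beta)\ge1$ and $Y=3\ell/\omega$. Then $Y=\sqrt{\ell/n}$ if $\ell\le n$, and $Y=\ell/n$ otherwise. Since $\log\cosh2Y\le\min\{2Y^2,2Y\}$, in both cases $(\cosh2Y)^n\le e^{2\ell}$.

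On the strip $0\le y\le Y$, the function $g(z)=f(z)/(z+i/\omega)$ is bounded and analytic, and $|z+i/\omega|\ge\max\{|z|,1/\omega\}$. With $D=\omega\sigma+\tau$, it follows that $|g|\le\beta D$ on the lower edge, and $|g|\le4e^{2\ell}D=\beta De^{\omega Y}$ on the upper edge. The three-lines theorem gives
$$
|g(z)|\le\beta De^{\omega y}\qquad(0\le y\le Y).
$$
Since $1/\omega\le Y$ and $f(\bar z)=\overline{f(z)}$, one obtains $|f(z)|\le2e\beta D/\omega\le6\beta D/\omega$ on the disc $|z|\le1/\omega$. By Cauchy's estimates,
$$
|f'(0)|\le6\beta(\omega\sigma+\tau),\qquad \tfrac12|f''(0)|\le6\beta\omega(\omega\sigma+\tau).\tag{13}
$$

To prove (11), let $\Omega$ be $\mathbb R$ with one extra point $*$, and let $\mu=F+\delta_*$. Let $\xi$ be the identity on $\mathbb R$, with $\xi(*)=x$, and take $u=\mathbb I_{\mathbb R}$ and $w=\mathbb I_{\{*\}}$. For real $z$, $f(z)=\sqrt n\,b(F\cos^2z+\delta_x\sin^2z)$. Thus $f''(0)/2=\sqrt n\,I_F(x)$, and $\tau=|x-\theta|$.

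To prove (12), assume $\mathbb V_F[h]>0$, since otherwise the left side vanishes by (9). Take $\Omega=\mathbb R$, $\mu=F$, $\xi$ the identity, $u=1$ and $w=(h-\mathbb E_Fh)/\sqrt{\mathbb V_F[h]}$. Then $f'(0)=2\sqrt n\int wI_F\,dF$ and $\tau\le\sigma\sup|w|$. In each case the claim follows from (13). ∎

**Proposition 7.** *Under the assumptions of Lemma 6, for every $F$ with finite variance,*
$$
\mathbb V_F[T]\ge\frac{\sigma^2}n\Big(1-126\,\beta\sqrt{K(\beta)}\Big).
$$

*Proof.* Split the second integral in (9) at $|x-\theta|=\omega\sigma$. Apply (12) to $h(x)=(x-\theta)\mathbb I_{[|x-\theta|\le\omega\sigma]}$, which has variance at most $\sigma^2$ and satisfies $\sup|h-\mathbb E_Fh|\le2\omega\sigma$. The central part is then at most $9\beta\omega\sigma^2/\sqrt n$ in absolute value.

On the remaining set, (11) gives $|I_F(x)|\le12\beta\omega|x-\theta|/\sqrt n$. That part is therefore at most $12\beta\omega\sigma^2/\sqrt n$. Hence
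$$
n\,|\mathrm{Cov}_F(U,\bar X)|\le\frac{21\beta\omega\sigma^2}{\sqrt n}=63\,\beta\sqrt{K(\beta)}\,\sigma^2.\tag{14}
$$
The result follows from $\mathbb V_F[T]\ge\sigma^2/n+2\,\mathrm{Cov}_F(U,\bar X)$. ∎

The assumption of $1$-safety can be relaxed. Suppose instead that $\mathrm{MSE}_F(T)\le R\sigma^2/n$ for all $F$, where $R\ge1$. By convexity, $\bar X+U/R$ is $1$-safe. Applying (14) to it shows that Proposition 7 holds for $T$ with $K(\beta/R)$ in place of $K(\beta)$.

#### 4.2.2 Bounding the bias by the loss

For bounded distributions, the bias can be controlled by exponential tilting.

**Lemma 8.** *Let $T$ be $\varepsilon$-safe. If $F$ is supported on an interval of length $M$ and $n\sigma^2(F)\le M^2$, then $n|b(F)|\le6aM$.*

*Proof.* Assume $\sigma(F)>0$, since otherwise $b(F)=0$. For $s\in\mathbb R$, let $dF^s(x)\propto e^{sx}\,dF(x)$, and put
$$
B(s)=nb(F^s),\qquad v(s)=n\sigma^2(F^s).
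$$
With $S=n\bar X$, differentiation under the integral gives $B'(s)=\mathrm{Cov}_{F^s}(nU,S)$. Thus
$$
(1+\varepsilon)v\ge n^2\mathrm{MSE}_{F^s}(T)=v+2B'+\mathbb E_{F^s}[(nU)^2]\ge v+2B'+B^2,
$$
that is, $2B'+B^2\le\varepsilon v$.

Fix $s_0>0$ and let $\phi(s)=1-|s|/s_0$. On each of the intervals $(0,s_0)$ and $(-s_0,0)$,
$$
(2B\phi^2)'\le\varepsilon v\phi^2-B^2\phi^2+4B\phi\phi'\le\varepsilon v+4/s_0^2.
$$
Integrating over the first interval bounds $-2B(0)$, and integrating over the second bounds $2B(0)$. Hence
$$
2|B(0)|\le\frac4{s_0}+\varepsilon\max\Big\{\int_0^{s_0}v,\ \int_{-s_0}^0v\Big\}.\tag{15}
$$

Since $v$ is the derivative of $n\theta(F^s)$, one has $\int_{\mathbb R}v\le nM$. Letting $s_0\to\infty$ in (15) gives $|B(0)|\le n\varepsilon M/2$.

Also, $v'$ is $n$ times the third central moment of $F^s$. So $|v'|\le Mv$, and $v(s)\le M^2e^{M|s|}$. Taking $s_0=L/(2M)$ in (15) gives
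$$
2|B(0)|\le\frac{8M}L+2\sqrt\varepsilon\,M\le\frac{11M}L,
$$
because $2\sqrt\varepsilon\,L=4Le^{-L/2}\le8/e$. The two bounds together prove the lemma. ∎

This bound depends on the length of the support, so it says nothing directly about heavy tails. The dependence is removed by truncating, and then using Lemma 6 to bound the truncation error by half of the worst-case bias.

**Proposition 9.** *If $T$ is $\varepsilon$-safe, then for every $F$ with finite variance,*
$$
|b(F)|\le3456\,a\sqrt{K(a)}\;\frac{\sigma}{\sqrt n}.
$$

*Proof.* Let $\beta$ be the supremum of $\sqrt n|b(F)|/\sigma(F)$ over nondegenerate $F$. By (8), $\beta\le\sqrt2$. Assume $\beta>0$, and let $\omega=3\sqrt{nK(\beta)}$.

Fix a nondegenerate $F$ with mean $\theta$ and variance $\sigma^2$, and put $R=48\omega\sigma$. For $X\sim F$, let $\tilde X$ be $X$ clipped to $[\theta-R,\theta+R]$. Let $F_0$ be the law of $\tilde X$, let $F_1=F$, and let $F_s=(1-s)F_0+sF_1$.

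Every $F_s$ has $\int(x-\theta)^2\,dF_s\le\sigma^2$, so $\sigma(F_s)\le\sigma$ and $|\theta(F_s)-\theta|\le\sigma$. By (11),
$$
\sqrt n\,|I_{F_s}(x)|\le12\beta\omega|x-\theta|\qquad\text{whenever }|x-\theta|\ge R.
$$
The variables $X$ and $\tilde X$ differ only when $|X-\theta|>R$. It follows from (10) that
$$
\sqrt n\,|b(F)-b(F_0)|\le24\beta\omega\,\mathbb E\big[|X-\theta|\,\mathbb I_{[|X-\theta|>R]}\big]\le\frac{24\beta\omega\sigma^2}R=\frac{\beta\sigma}2.
$$

Lemma 8 applies to $F_0$ with $M=2R$, since $2R\ge\sqrt n\,\sigma$. It gives
$$
\sqrt n\,|b(F_0)|\le\frac{576\,a\omega\sigma}{\sqrt n}=1728\,a\sqrt{K(\beta)}\,\sigma.
$$
Adding the two bounds and taking the supremum over $F$ yields $\beta\le\beta/2+1728\,a\sqrt{K(\beta)}$.

If $\beta\ge a$, then $K(\beta)\le K(a)$ and the result follows. If $\beta<a$, it follows from $K(a)\ge1$. ∎

### 4.3 Matching bounds

**Theorem 10.** *For all $n\ge2$ and $0<\varepsilon\le1$,*
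$$
\frac{aK(a)}{648}\le\Gamma_n(\varepsilon)\le5\cdot10^5\,aK(a).
$$
*The upper bound covers all estimators, including randomized ones. The lower bound is achieved by the equivariant estimator $T_d$.*

*Proof.* The lower bound is Proposition 5.

Let $T$ be $\varepsilon$-safe. Let $\beta$ be the larger of $a$ and $\sup_F\sqrt n|b(F)|/\sigma(F)$. Then $a\le\beta\le\sqrt2$, and Proposition 9 gives $\beta\le3456\,a\sqrt{K(a)}$. By Proposition 7 and $K(\beta)\le K(a)$,
$$
\gamma(T)\le126\,\beta\sqrt{K(\beta)}\le126\cdot3456\,aK(a).\qquad∎
$$

**Theorem 11.** *Let $n\ge2$ and $0<\beta\le1$. Consider all $1$-safe estimators with $|b(F)|\le\beta\sigma(F)/\sqrt n$ for every $F$ with finite variance. Over this class,*
$$
\sup_T\sup_F\Big(1-\frac{\mathbb V_F[T]}{\sigma^2/n}\Big)\asymp\sup_T\gamma(T)\asymp\beta\sqrt{K(\beta)}.
$$

*Proof.* The first quantity is at least the second. By Proposition 7, it is at most $126\beta\sqrt{K(\beta)}$.

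For the lower bound, note that $3456\,a\sqrt{K(a)}$ is continuous in $\varepsilon$, tends to $0$ as $\varepsilon\to0$, and exceeds $1$ at $\varepsilon=1$. Choose $\varepsilon$ so that it equals $\beta$. The corresponding $T_d$ is in the class, by Propositions 5 and 9. Since $a\le\beta$,
$$
\gamma(T_d)\ge\frac{aK(a)}{648}=\frac{\beta\sqrt{K(a)}}{648\cdot3456}\ge\frac{\beta\sqrt{K(\beta)}}{648\cdot3456}.\qquad∎
$$

For instance, a bias of order $\sigma/n$ that holds uniformly over distributions allows a $1$-safe estimator a relative variance reduction of order at most $\sqrt{(\log n)/n}$.

**Corollary 12.**

1. *For all $n\ge2$ and $0<\varepsilon\le1$, $\Gamma_n(\varepsilon)\le5\cdot10^5\log(4L)/L$. If $n\ge1/\varepsilon$, then $\Gamma_n(\varepsilon)\asymp\log(4L)/L$.*
2. *Let $\varepsilon^*(\gamma)$ be the infimum of the losses of estimators with gain at least $\gamma$, over all sample sizes $n\ge2$. For sufficiently small $\gamma>0$, $\log(1/\varepsilon^*(\gamma))\asymp\gamma^{-1}\log(1/\gamma)$.*
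3. *If $\varepsilon\le e^{-n}$, then $\Gamma_n(\varepsilon)\asymp n^2\varepsilon$.*

*Proof.* The function $x\log(4/x)$ increases on $(0,1]$, so $aK(a)\le\log(4L)/L$. If $n\ge1/\varepsilon$, then $a=1/L$ and $\log(4L)\le2n$, which proves part 1. Part 2 follows by solving $\log(4L)/L\asymp\gamma$ for $L$. If $\varepsilon\le e^{-n}$, then $n\varepsilon L\le1$ and $\log(4/(n\varepsilon))\ge n/2$. So $a=n\varepsilon$ and $K(a)\asymp n$, which proves part 3. ∎

Theorem 10 also shows an abrupt change near $\varepsilon=1/n$. Take $\varepsilon=n^{-c}$ with $c>0$ fixed, and let $n\to\infty$. The best gain is of order $\log\log n/\log n$ when $c\le1$, but only of order $n^{1-c}\log n$ when $c>1$.

## 5 Comparison with the Bayesian Median of Means

This section considers the Bayesian median of means in the limit of infinitely many Dirichlet draws, together with its deterministic approximation from Orenstein (2019). With $m_j=\frac1n\sum_i(X_i-\bar X)^j$, they are
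$$
\hat\theta_{\mathrm{BMM}}=\operatorname{median}\Big(\sum_ip_iX_i\ \Big|\ X_1,\dots,X_n\Big),\qquad \hat\theta_{\mathrm{aBMM}}=\bar X-\frac{m_3}{3(n\alpha+2)\,m_2}.
$$
The correction in the second formula is zero when $m_2=0$.

The conditional variance of $\sum_ip_iX_i$ is $m_2/(n\alpha+1)$, and a median lies within one standard deviation of the mean. Also $|m_3|/m_2\le\max_i|X_i-\bar X|\le\sqrt{nm_2}$. Hence
$$
|\hat\theta_{\mathrm{BMM}}-\bar X|\le\sqrt{\frac{m_2}{n\alpha+1}},\qquad |\hat\theta_{\mathrm{aBMM}}-\bar X|\le\frac1{3\alpha}\sqrt{\frac{m_2}n}.\tag{16}
$$

Both estimators are symmetric and positively homogeneous. The first is $1$-Lipschitz in the maximum norm. The second is Lipschitz because $m_3/m_2$ is translation invariant, homogeneous of degree one and smooth away from constant samples. So Lemma 3 applies to both.

**Example 13 (The default $\alpha=1$).** A single Dirichlet weight has the $\mathrm{Beta}(1,n-1)$ distribution. The values of $\rho$ in Lemma 3 are therefore
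$$
\rho_{\mathrm{BMM}}=n\big(1-2^{-1/(n-1)}\big)\to\log2,\qquad \rho_{\mathrm{aBMM}}=1-\frac{n-2}{3(n+2)}\to\frac23.
$$
For large $n$, both gains exceed $1/2$. By Corollary 12, both losses stay bounded away from zero as $n\to\infty$.

By (16), both estimators have mean squared error at most $4\sigma^2/n$. Proposition 7 and the remark after it then show that their worst-case bias is at least a constant times $\sigma/\sqrt n$. The negligible bias obtained for a fixed distribution is thus not uniform. No modification can make it uniform while keeping both a constant gain and a bounded loss.

One could try to reduce the loss by increasing $\alpha$. The next result shows that this gives up the gain far too quickly.

**Proposition 14.** *There are constants $\alpha_0,c,C>0$ such that the following holds for $\alpha\ge\alpha_0$, with $T$ equal to either $\hat\theta_{\mathrm{BMM}}$ or $\hat\theta_{\mathrm{aBMM}}$:*
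$$
\gamma(T)\le\frac C\alpha\quad\text{for every }n\ge2,\qquad \liminf_{n\to\infty}\varepsilon(T)\ge\frac c{\alpha^2\log\alpha}.
$$

*Proof.* For the gain, it suffices to show that $|T-\bar X|\le C_1\alpha^{-1}\sqrt{m_2/n}$ for a constant $C_1$. The triangle inequality in $L_2$ then gives $\gamma(T)\le2C_1/\alpha$. For $\hat\theta_{\mathrm{aBMM}}$, this is (16).

For $T=\hat\theta_{\mathrm{BMM}}$, fix a nonconstant sample and put $y_i=X_i-T$. By (16), $\|y\|_2^2=nm_2+n(T-\bar X)^2\le2nm_2$. Let $Z_1,\dots,Z_n$ be iid $\mathrm{Gamma}(\alpha)$. The sum $\sum_iy_iZ_i$ has mean $n\alpha(\bar X-T)$ and variance $\alpha\|y\|_2^2$, and it is nonpositive with probability $1/2$.

Split each $Z_i$ into $\lfloor\alpha\rfloor$ iid Gamma variables with shape in $[1,2)$. The Berry–Esseen theorem then gives
$$
\Big|\Phi\Big(\frac{\sqrt\alpha\,n(T-\bar X)}{\|y\|_2}\Big)-\frac12\Big|\le\frac{C_2\sum_i|y_i|^3}{\sqrt\alpha\,\|y\|_2^3}\le\frac{C_2}{\sqrt\alpha}.
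$$
For large $\alpha$, this implies $n|T-\bar X|\le C_3\|y\|_2/\alpha$, which is the required bound.

For the loss, take $X_i\sim\mathrm{Bernoulli}(\lambda/n)$ with $\lambda=2\log\alpha$, and let $n\to\infty$. The number of ones converges in law to $N\sim\mathrm{Poisson}(\lambda)$. When there are exactly $j$ ones, $nT\to j-g(j)$, where $g(0)=0$ and, for $j\ge1$,
$$
g(j)=\frac1{3\alpha}\ \text{ for }\hat\theta_{\mathrm{aBMM}},\qquad g(j)=j-\frac{\nu(\alpha j)}\alpha\ \text{ for }\hat\theta_{\mathrm{BMM}}.
$$
Here $\nu(x)$ is the median of the $\mathrm{Gamma}(x)$ distribution. It satisfies $\nu(x)=x-\frac13+O(1/x)$ as $x\to\infty$ (Berg and Pedersen, 2006). So in both cases $g(j)=1/(3\alpha)+O(1/(\alpha^2j))$, uniformly in $j\ge1$.

By Fatou's lemma,
$$
\liminf_{n\to\infty}\varepsilon(T)\ge\frac{\mathbb E[g(N)^2]-2\,\mathbb E[g(N)(N-\lambda)]}\lambda.
$$
As $\alpha\to\infty$, $\mathbb E[g(N)^2]=(1+o(1))/(9\alpha^2)$. Moreover,
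$$
\mathbb E[N^{-2}\,\mathbb I_{[N\ge1]}]\le6\,\mathbb E\Big[\frac1{(N+1)(N+2)}\Big]\le\frac6{\lambda^2},
$$
so the Cauchy–Schwarz inequality gives
$$
\mathbb E[g(N)(N-\lambda)]=\frac{\lambda e^{-\lambda}}{3\alpha}+O\Big(\frac1{\alpha^2\sqrt\lambda}\Big)=o(\alpha^{-2}).
$$
The lower bound on the loss is therefore $(1+o(1))/(18\alpha^2\log\alpha)$. ∎

Thus, for large $\alpha$ and sufficiently large $n$, a gain $\gamma$ costs these estimators at least a constant times $\gamma^2/\log(1/\gamma)$. The optimal cost is $\gamma^{\Theta(1/\gamma)}$. Equivalently, for no greater loss, $T_d$ has a gain of order at least $\log\log\alpha/\log\alpha$, where they have $O(1/\alpha)$.

## 6 Conclusion

This paper found the order of the largest improvement over the sample mean that is compatible with a given worst-case loss, for every sample size and every tolerance up to $1$. It did the same for a given worst-case bias, among estimators with bounded loss. The constant-factor gains of the Bayesian median of means cannot be had with a vanishing loss. Small gains, on the other hand, can be had at a far lower price than that estimator pays, using a weighted mean of order statistics.

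Three questions remain. The first is whether $\lim_{n}\Gamma_n(\varepsilon)\,L/\log L$ exists and converges as $\varepsilon\to0$, and to what constant. The second is to find the best gain at a prescribed distribution, since the extremal examples here have their variance concentrated on rare events. The third is practical: criterion (2) is a family of convex constraints on $d_0,\dots,d_{n-1}$, so it could be used to compute better weights than (7) for realistic values of $n$ and $\varepsilon$.
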